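\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\mathbb V}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tP}{\widetilde P}
\newcommand{\hP}{\widehat P}
\newcommand{\uP}{\underline P}

\title{What Past Goals Buy in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that receives a new reward function, or goal, before every episode pays extra regret when an adversary chooses the goals adaptively. Kandemir and \c{C}elikok found this price to be $S^{1/4}$ on one family of MDPs with $S$ states, two actions and two steps, on average over a prior and for an agent that knows the adversary's strategy. We determine the price over all tabular MDPs. With $A$ actions, horizon $H$ and sufficiently many episodes $K$, the minimax regret is $\widetilde\Theta\big(H\sqrt{SAK}\,(S\min\{S,A^{H-1}\})^{1/4}\big)$. One explicit agent attains this rate with high probability on every MDP and against every adversary. It tests its old value functions on later transitions, which bounds the fourth moment of its errors. We also determine the price under a fixed start state, which is $\min\{S,A^{H-2}\}^{1/2}$ for $H\ge3$. The price of adaptive goals is thus governed by the number of alternatives that an agent can steer to within one episode.
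\end{abstract}

\section{Introduction}

An agent that serves many goals in one environment can reuse what it has learned about the dynamics. This reuse is delicate when a goal is chosen after the data, since the goal may reward exactly those outcomes whose probabilities the agent has misjudged. Such a goal also shows the agent where its model is wrong. We study how much regret this information can save in tabular episodic Markov decision processes (MDPs).

\citet[Thm.~4]{kc} isolate this effect in their analysis of Active Inference (AIF). On a family of MDPs with $A=H=2$ and a Gaussian prior, a fixed goal costs $\tO(\sqrt{SK})$. Under adaptive goals, agents that forget their past goals incur $\widetilde\Theta(S\sqrt K)$, and the best agent incurs $\widetilde\Theta(S^{3/4}\sqrt K)$. Their agent for the last rate knows the prior and the adversary's strategy, and its guarantee is an average over the prior. They leave open whether a single agent attains the rate without knowing the adversary, and whether the price extends to every MDP, to every horizon and to a fixed start state.

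The known guarantees on general MDPs come from confidence sets that hold for all goals at once. The best of them is $\tO(HS\sqrt{AK})$ \citep{wu}, a factor $\sqrt S$ above the rate $H\sqrt{SAK}$ of a fixed reward \citep{azar}. We call the factor above this rate the \emph{price} of adaptive goals and ask the following question.
\begin{center}
\fbox{\parbox{0.92\linewidth}{\emph{What is the price of adaptive goals, for each horizon and number of actions, when the agent knows neither a prior over MDPs nor the strategy of the adversary?}}}
\end{center}
Theorem~\ref{thm:main} answers it up to logarithmic factors, for $K\ge H^2S^3A$. The answer depends on the \emph{reach} $C$ of the MDP, which counts the state--action pairs that an agent can steer to from one start state (Definition~\ref{def:reach}). The next three paragraphs describe the parts of the answer, and Table~\ref{tab} places them next to the earlier bounds. All proofs are in the appendix.

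\begin{table}[t]
\centering\small
\caption{Leading terms of the regret against adaptive goals. K\c{C} stands for \citet{kc}. Appendix~\ref{app:cond} gives the conditions of the rows. (a)~The long-horizon case $HS\sqrt{AK}$ is stated by \citet{wu}.}
\label{tab}
\begin{tabular}{@{}cllll@{}}
\toprule
\# & Agent & Bound & Result & Status\\
\midrule
\multicolumn{5}{@{}l}{\emph{Earlier bounds}}\\
1 & any agent, Gaussian family & $\Omega(S^{3/4}\sqrt{K/\ln S})$ & K\c{C} & known\\
2 & knows prior and adversary & $\tO(S^{3/4}\sqrt K)$ & K\c{C} & known\\
3 & calibrated AIF & $\tO(H^2S\sqrt{AK})$ & K\c{C} & known\\
4 & optimistic value iteration & $\tO(HS\sqrt{AK})$ & Wu et al. & known\\
\midrule
\multicolumn{5}{@{}l}{\emph{Start states chosen by the adversary}}\\
5 & retesting agent, every MDP & $\tO(H\sqrt{SAK}(S\min\{S,C\})^{1/4})$ & Thm.~\ref{thm:upper} & new\\
6 & any agent & $\widetilde\Omega(H\sqrt{SAK}(S\min\{S,A^{H-1}\})^{1/4})$ & Thm.~\ref{thm:lower} & new$^{\rm a}$\\
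\midrule
\multicolumn{5}{@{}l}{\emph{Fixed start state}}\\
7 & reach-bonus agent & $\tO(H^{3/2}\sqrt{SCK})$ & Thm.~\ref{thm:fixed}(a) & new\\
8 & any agent & $\widetilde\Omega(H\sqrt{SAK\min\{S,A^{H-2}\}})$ & Thm.~\ref{thm:fixed}(b) & new$^{\rm a}$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Past goals can be used without a model of the adversary.} A value function computed in one episode is independent of the transitions sampled afterwards, however its goal was chosen. Our agent requires its model to agree with these later samples on every value function that it has used. A large error is detected after few samples and forces a large correction. This bounds the fourth moment of the errors (Lemma~\ref{lem:fourth}), and randomised planning turns the bound into the price $(S\min\{S,C\})^{1/4}$ on every MDP (Theorem~\ref{thm:upper}).

\emph{The price grows with the reach.} An adversary can align each goal with one of many alternatives in such a way that the goal alone says nothing about which one it is. The agent must search for it, and what it learns concerns that alternative only. This gives a matching lower bound (Theorem~\ref{thm:lower}). The price $S^{1/4}$ is therefore correct for every constant $A$ and $H$. It rises to $\sqrt S$ when $A^{H-1}\ge S$, which can happen already at horizon two.

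\emph{A fixed start state lowers the price.} The adversary must then attack many states with a single goal, and one value function cannot be aligned with the sampling errors of all of them. For constant $A$ and $H\ge3$, adaptive goals cost only logarithmic factors (Theorem~\ref{thm:fixed}).

\section{Episodic Control Under Adaptive Goals}
\label{sec:setting}

We use the protocol of \citet{kc}. The MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H\ge2$ and an unknown time-homogeneous kernel $P$. A \emph{row} is a pair $x=(s,a)$, and $x_h$ is the row played at step $h$. Under an exact state abstraction, all results apply to the abstract MDP.

Before episode $k\le K$, an adversary reveals a goal $R_k:\mathcal S\times\mathcal A\to[0,1]$ and a start state $s^k_1$ from a set $\mathcal S_1$. It may use $P$, the earlier episodes and private randomness. The agent then chooses a policy $\pi^k$ and observes one trajectory. With $V^\pi_h(\cdot\,;R)$ the expected reward of $\pi$ over steps $h,\dots,H$ and $V^*_h$ its maximum, the regret is
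\[
\Reg_K:=\sum_{k\le K}\big(V^*_1(s^k_1;R_k)-V^{\pi^k}_1(s^k_1;R_k)\big).
\]
The minimax regret is the infimum over agents of the supremum of $\E\Reg_K$ over kernels and adversaries. We denote it by $\Reg^{\rm free}_K$ if $\mathcal S_1=\mathcal S$ and by $\Reg^{\rm fix}_K$ if $\mathcal S_1$ is a singleton.

\begin{definition}[Reach, cf.~\citealp{xie}]
\label{def:reach}
Let $w(x\mid s):=\max_\pi\Prb^\pi(x_h=x\text{ for some }h<H\mid s_1=s)$. The \underline{reach} of the MDP is $C:=\max_{s\in\mathcal S_1}\sum_xw(x\mid s)$.
\end{definition}
Every MDP has $A\le C\le2A^{H-1}$ (Appendix~\ref{app:main}). Random branching does not increase the reach, since the probabilities of the branches sum to one.

\begin{theorem}[The minimax price of adaptive goals]
\label{thm:main}
There is an absolute constant $c_0$ such that the following hold for $S\ge c_0\ln A$ and $K\ge H^2S^3A$.
\begin{itemize}
\item[(a)] \underline{Start states chosen by the adversary.}
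\[
\Reg^{\rm free}_K=\widetilde\Theta\Big(H\sqrt{SAK}\,\big(S\min\{S,A^{H-1}\}\big)^{1/4}\Big).
\]
\item[(b)] \underline{A fixed start state.}
\[
\Reg^{\rm fix}_K=\begin{cases}\widetilde\Theta\big(\sqrt{AK}\,(S\min\{S,A\})^{1/4}\big)&\text{if }H=2,\\[2pt]
\widetilde\Theta\big(H\sqrt{SAK}\,\min\{S,A^{H-2}\}^{1/2}\big)&\text{if }H\ge3.\end{cases}
\]
\end{itemize}
\end{theorem}
The theorem combines the bounds of the next three sections.

\section{What Past Goals Buy on Every MDP}
\label{sec:upper}

The agent is given $K$, a failure probability $\delta\in(0,1)$, a set $\mathcal Y$ of $Y$ states that contains the support of every row, and a bound $J$ on the number of rows that can be played before step $H$. The choices $\mathcal Y=\mathcal S$ and $J=SA$ are always valid. Let $T:=HK$ and $\iota:=\ln(8S^2AT^2/\delta)$.

\subsection{Retesting Old Value Functions}

Fix a row, which we suppress in the notation. The agent records its successors at steps $h<H$. Let $N_k$ be their number before episode $k$, and let $\nu_k:=N_{k+1}-N_k\le H$. Let $n_k$ be the largest power of two that is at most $\max\{N_k,1\}$. The episodes that share a value of $n_k$ form an \emph{epoch} of the row. Let $\tP_k$ be the empirical law of the first $n_k$ successors, or the uniform law on $\mathcal Y$ if $N_k=0$. For $y\in\mathcal Y$, set
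\begin{gather*}
\alpha_k:=\iota/n_k,\qquad \eta_k:=\min\{1,20HY\alpha_k\},\qquad q_k(y):=\tP_k(y)+\alpha_k,\\
\uP_k(y):=\Big(\tP_k(y)-3\sqrt{q_k(y)\alpha_k}\Big)_+,\qquad \|p\|_k^2:=\sum_{y\in\mathcal Y}\frac{p(y)^2}{q_k(y)}.
\end{gather*}
The row is \emph{known} if $\eta_k<1$, and $\chi_k$ is the indicator of this event.

At the start of episode $k$, the agent computes functions $V_{k,h}:\mathcal S\to[0,H]$, specified in the next subsection. Their scales on the row are
\[
\sigma_{k,h}^2:=\Var_{\tP_k}[V_{k,h+1}]+YH^2\alpha_k,\qquad h<H.
\]
Let $\tP_{j,l}$ be the empirical law of the successors numbered $N_j+1,\dots,N_j+l$, which are drawn after $V_{j,h+1}$ is fixed. The set $\mathcal C_k$ consists of the laws $p\ge\uP_k$ on $\mathcal Y$ that pass the \emph{tests}
\begin{equation}
\big|(p-\tP_{j,l})V_{j,h+1}\big|\le\sigma_{j,h}\sqrt{6\iota/l}+H\iota/(3l)\qquad\text{for all }j<k,\ h<H,\ 1\le l\le N_k-N_j.
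\label{eq:test}
\end{equation}
The estimate $\hP_k$ is the point of this convex set closest to $\tP_k$ in $\|\cdot\|_k$. If the set is empty, $\hP_k:=\tP_k$. We measure its error on the current value functions by
\[
e_k:=\max_{h<H}\big|(\hP_k-P)V_{k,h+1}\big|/\sigma_{k,h}.
\]

\begin{lemma}[Retesting bounds the fourth moment]
\label{lem:fourth}
Whatever rule computes the $V_{k,h}$ before the transitions of episode $k$, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which every row satisfies the following.
\begin{itemize}
\item[(i)] $P\in\mathcal C_k$ and $e_k\le3\sqrt{Y\alpha_k}$ for all $k$.
\item[(ii)] $\sum_k\nu_k\chi_ke_k^4/\alpha_k=\mathcal O(Y\iota^3)$.
\end{itemize}
\end{lemma}
Part~(i) is the accuracy of a confidence set that holds for all goals, and it would give $Y^2$ in part~(ii). To see the gain, ignore logarithms and consider an epoch with $n$ samples. The squared distance from $\tP_k$ to $P$ is at most $Y/n$. An error of size $\epsilon$ is detected within $\epsilon^{-2}$ visits, and correcting it uses up $\epsilon^2$ of this distance. At most $Y/(n\epsilon^4)$ visits therefore have such an error.

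\subsection{The Retesting Agent}

The \emph{killed MDP} of episode $k$ starts at $s^k_1$, moves by the sub-probability kernel $\uP_k$ and stops with the remaining probability. Let $d^\pi_h(x)$ be the probability that a Markov policy $\pi$ plays $x$ at step $h$ in this MDP, and let $D^\pi:=\sum_{h<H}d^\pi_h$. Let $w_k(x)$ be the largest probability of playing $x$ before step $H$ in it. The agent sets
\[
C_k:=\sum_xw_k(x),\qquad z_k:=3\big(Y\min\{Y,C_k\}\big)^{1/4},\qquad\lambda_k:=\frac{Hz_k}{C_k}\sqrt{\frac{J\iota^3}K}.
\]
With the width $b_{k,h}:=z_k\sigma_{k,h}\sqrt{\alpha_k}$, it computes $Q_{k,H}:=R_k$ and, for $h<H$,
\begin{equation}
Q_{k,h}:=\min\big\{H,\ R_k+\hP_kV_{k,h+1}+b_{k,h}+H\eta_k\big\},
\label{eq:backup}
\end{equation}
where $V_{k,h}(s):=\max_aQ_{k,h}(s,a)$ for all $h\le H$.

For $C_k<Y$, this width does not guarantee optimism, and the agent compensates by randomising. Let $\Delta_{k,h}(s,a):=V_{k,h}(s)-Q_{k,h}(s,a)$ and $G_k(\pi):=\sum_{h\le H}\sum_xd^\pi_h(x)\Delta_{k,h}(x)$. The \emph{retesting agent} plays a randomised Markov policy
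\begin{equation}
\pi^k\in\arg\min_\pi\Big\{G_k(\pi)-\lambda_k\sum_{x:\,w_k(x)>0}w_k(x)\ln D^\pi(x)\Big\}.
\label{eq:barrier}
\end{equation}
This objective is convex in the occupancy measure. Each episode thus requires only dynamic programs and convex programs of polynomial size, and we analyse their exact solutions.

\begin{theorem}[One agent for every MDP and every adversary]
\label{thm:upper}
On every MDP and against every adversary, with probability at least $1-\delta$, the retesting agent has
\[
\Reg_K=\mathcal O\Big(H\big(Y\min\{Y,C\}\big)^{1/4}\sqrt{JK\iota^3}+H^2JY\iota^2\Big).
\]
In particular, $\mathcal Y=\mathcal S$ and $J=SA$ give $\Reg_K=\tO\big(H\sqrt{SAK}\,(S\min\{S,C\})^{1/4}+H^2S^2A\big)$.
\end{theorem}
The agent does not need to know $C$. Up to logarithms, its leading term never exceeds $HS\sqrt{AK}$, and it is smaller by $(S/C)^{1/4}$ on every MDP with $C<S$, at any horizon.

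\begin{corollary}[Two steps and two actions]
\label{cor:two}
Let $A=H=2$, with $M$ given start states and $Y$ given successors. For every kernel and every adversary, with probability at least $1-\delta$, the retesting agent has $\Reg_K=\tO(Y^{1/4}\sqrt{MK}+MY)$.
\end{corollary}
This is the case $J=2M$, $C=2$. The first term dominates for $K\ge MY^{3/2}$, which includes the range of \citet[Thm.~4]{kc}. Their rate therefore needs neither the prior nor the adversary's strategy.

\section{What Reach Costs Every Agent}
\label{sec:lower}

\emph{The arm game.} There are $N$ arms and $2m$ outcomes $(j,v)\in\{1,\dots,m\}\times\{-1,1\}$. For unknown signs $\theta\in\{-1,1\}^{N\times m}$, arm $a$ yields $(j,v)$ with probability $(1+\varepsilon v\theta_{aj})/(2m)$. Before each of $n$ rounds, an adversary that knows $\theta$ reveals a goal $u\in[-1,1]^m$, which pays $(1+vu_j)/2$ at $(j,v)$. Arm $a$ is then worth
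\begin{equation}
\frac12+\frac\varepsilon{2m}\langle u,\theta_a\rangle.
\label{eq:worth}
\end{equation}
The player pulls an arm, observes its outcome, and loses the difference between the best worth and that of its arm. It may instead \emph{pass}, in which case it observes nothing and loses $\varepsilon$.

\begin{lemma}[A goal can hide its target]
\label{lem:game}
Let $c_1:=2^{27}$, $N\ge2$, $m\ge c_1\ln N$, $n\ge Nm$ and $\varepsilon:=\sqrt{Nm/n}/32$. Let the signs be independent, with means $\mu^0\in(-1,1)^{N\times m}$ such that $\|\mu^0\|_2^2\le Nm/128$. One adversary forces every player to an expected total loss of at least
$2^{-15}(m\min\{m,N\})^{1/4}\sqrt{Nn}$.
\end{lemma}
The adversary works in phases, as does that of \citet{kc}. In each phase, it secretly picks an arm and correlates the goal with the difference between that arm's signs and their posterior mean. This difference has mean zero, so the goal is exactly uniform given the player's information. The other arms stay available for later phases. With more arms, the adversary can therefore afford a stronger correlation.

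\begin{theorem}[A lower bound for every horizon]
\label{thm:lower}
Let $S\ge c_0\ln A$, $K\ge S^2A$, and let $1\le r<H$ be an integer with $A^{r-1}\le S/4$. For every agent, there are an MDP with $C\le4A^r$ and an adversary such that
\[
\E\Reg_K=\Omega\Big((H-r)\sqrt{SAK}\,\big(S\min\{S,A^r\}\big)^{1/4}\Big).
\]
\end{theorem}
The dependence on $C$ in Theorem~\ref{thm:upper} is thus tight at long horizons as well. For $A=H=2$, the bound is $\Omega(S^{3/4}\sqrt K)$. It removes the factor $1/\sqrt{\ln S}$ from row~1 of Table~\ref{tab} and needs $K\gtrsim S^2$ in place of $K\gtrsim S^3$.

\section{Fixed Start States}
\label{sec:fixed}

Under a fixed start state, the rows that the agent can steer to are the same in all episodes. It can then afford a larger width on these rows. Given a bound $\bar C\ge C$, the \emph{reach-bonus agent} takes $\mathcal Y=\mathcal S$ and acts greedily on Eq.~\eqref{eq:backup} with
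\[
\hP_k:=\tP_k,\qquad b_{k,h}:=H\sqrt{\alpha_k}+\kappa\,w_k/n_k,\qquad\kappa:=\sqrt{H^3SK/\bar C}.
\]

\begin{theorem}[The price under a fixed start state]
\label{thm:fixed}
Let $\mathcal S_1$ be a singleton.
\begin{itemize}
\item[(a)] \underline{Upper bound.} On every MDP with $C\le\bar C$ and against every adversary, with probability at least $1-\delta$, the reach-bonus agent has $\Reg_K=\mathcal O\big(H^{3/2}\iota\sqrt{S\bar CK}+H^2S^2A\iota^2\big)$.
\item[(b)] \underline{Lower bound.} Let $H\ge3$, $S\ge c_0\ln A$ and $K\ge H^2S^2A$. For every agent, there are an MDP and an adversary such that
\[
\E\Reg_K=\Omega\Big(\max\{1,H-\log_2S\}\sqrt{SAK\min\{S,A^{H-2}\}}\Big).
\]
\end{itemize}
\end{theorem}
The agent of part~(a) makes no use of past goals. In part~(b), the adversary uses the reward of the first step to select one of up to $A$ groups of states, which partly replaces its choice of the start state.

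\section{Conclusion}

Retesting old value functions extracts all that past goals can offer in the minimax sense, up to logarithmic factors. When the adversary chooses the start states, the price of adaptive goals rises from $S^{1/4}$ to $\sqrt S$ as the reach grows from a constant to $S$. Beyond that point, confidence sets that hold for all goals, including the one behind calibrated AIF, have the optimal dependence on $S$, $A$ and $K$. We have not optimised the constants, and $c_0$ is very large. Open questions are the exact logarithmic factors, the minimax regret for $K<H^2S^3A$, and whether an agent that plays deterministic policies without randomisation can attain Theorem~\ref{thm:upper}.

\section{AI Disclosure}

The results, proofs and text of this paper were produced by an AI model.

\appendix

\section{Notation}

We write $pf:=\sum_yp(y)f(y)$, $\Var_p[f]$ for the variance of $f$ under $p$, and $(t)_+:=\max\{t,0\}$. Inequalities between vectors hold coordinatewise. The symbols $\mathcal O$ and $\Omega$ hide absolute constants, and a tilde also hides factors polylogarithmic in $SAT/\delta$. For functions $g_h$ on rows,
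\[
\langle d^\pi,g\rangle:=\sum_{h<H}\sum_xd^\pi_h(x)g_h(x),
\]
where $d^\pi$ refers to the killed MDP of the episode at hand. We abbreviate $d^k:=d^{\pi^k}$ and $D^k:=D^{\pi^k}$.

\section{Conditions of Table 1}
\label{app:cond}

Rows~1 and~2 take $A=H=2$ and equally many start states and successors, and they are expectations over the Gaussian prior. Row~3 uses the uniform Dirichlet prior. Row~4 takes a fixed start state, at least $S$ objectives and a sufficiently large $K$. Rows~5 and~7 hold with probability $1-\delta$ and omit a term $\tO(H^2S^2A)$. Row~7 takes $\bar C=C$. Rows~6 and~8 hold in expectation on MDPs that depend on $K$, and they need $S\ge c_0\ln A$. Row~6 also needs $K\ge S^2A$, and row~8 needs $H\ge3$ and $K\ge H^2S^2A$.

\section{Further Related Work}

\emph{Adaptive goals.} Besides their Gaussian result, \citet{kc} use the minimax theorem to show that one agent handles all adversaries on average over a particular hypercube prior with $A=H=2$. That agent is not explicit, and the bound is not a guarantee for individual MDPs. \citet{wu} study rewards that mix $d$ objectives with adversarial weights. They prove the upper bound $\tO(\sqrt{\min\{d,S\}H^2SAK})$ and state a matching lower bound, obtained by a reduction from preference-free exploration. We therefore claim no novelty for the rate $HS\sqrt{AK}$ at long horizons. Theorem~\ref{thm:upper} shows that this rate can be beaten whenever the reach is small. Our proofs use no result of either paper.

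\emph{Adversarial MDPs.} If rewards are observed after acting and the comparator is one fixed policy, the factor $\sqrt S$ in the bound of \citet{rosenberg} can be removed \citep{li,zhang}. Our comparator changes with every goal, and these results do not apply to it.

\emph{Techniques of the upper bounds.} Charging each large error on a query to progress in a distance is the mistake-bound argument behind private multiplicative weights \citep{hardt}. Lemma~\ref{lem:fourth} starts this argument at the empirical law and combines it with a detection delay that depends on the size of the error. Eq.~\eqref{eq:barrier} is a weighted form of the log-barrier over occupancy measures of \citet{levy}, which extends inverse gap weighting \citep{abe,foster}. Its weights are a hitting-probability version of the cumulative reachability of \citet{xie}. Planning in a lower confidence kernel that loses mass appears in \citet{jin23}. The factor $1+1/H$ in the recursions and the use of total variance follow \citet{azar}.

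\emph{Techniques of the lower bounds.} The paired outcomes are those of \citet{paninski}, and \citet{jin20} place them below a tree for reward-free exploration. Blocks of start states and phases of weakly correlated goals come from \citet{kc}. Weakly correlated queries also appear in Bayesian adaptive data analysis \citep{elder}. The change of measure over a hidden arm follows \citet{auer}.

\section{Proofs for Section~\ref{sec:setting}}
\label{app:main}

\emph{Bounds on the reach.} The $A$ rows of the start state give $C\ge A$. Under any policy, a path of $h$ rows is at most $A^h$ times as likely as under the uniform policy. Hence $w(x\mid s)\le\sum_{h<H}A^h\Prb^{\rm unif}(x_h=x\mid s_1=s)$, and summing over $x$ gives $C\le2A^{H-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Reg_K\le T$, the choice $\delta=1/T$ turns the upper bounds into bounds in expectation. For $K\ge H^2S^3A$, their additive terms are dominated up to logarithmic factors. We also use that $\max\{1,H-t\}\ge H/(1+t)$ for $t\ge0$.

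\emph{Part (a).} The upper bound is Theorem~\ref{thm:upper} with $C\le2A^{H-1}$. For the lower bound, take the largest admissible $r$ in Theorem~\ref{thm:lower}. Then $A^r\ge\min\{A^{H-1},S/4\}$ and $r\le\log_2S$, so that $H-r\ge H/(1+\log_2S)$.

\emph{Part (b), $H\ge3$.} The lower bound is Theorem~\ref{thm:fixed}(b). If $A^{H-2}\ge S$, Theorem~\ref{thm:upper} matches it. Otherwise $H<2+\log_2S$, and Theorem~\ref{thm:fixed}(a) with $\bar C=2A^{H-1}$ matches it, since $\sqrt H$ is then a logarithmic factor.

\emph{Part (b), $H=2$.} The upper bound is Theorem~\ref{thm:upper} with $Y=S$ and $J=C=A$. For the lower bound, let the actions at the start state be the arms of Lemma~\ref{lem:game} and let the outcomes be absorbing states, with $N=A$, $m=\lfloor S/4\rfloor$, $n=K$ and $\mu^0=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Concentration on a Row}

We draw an i.i.d.\ sequence of successors for each row in advance, independently across rows. Each play of the row at a step $h<H$ reveals the next entry. Given everything determined before the transitions of episode $j$, the unrevealed entries are still i.i.d.\ with law $P$.

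For $l$ i.i.d.\ variables in $[0,B]$ with variance $\varsigma^2$, Bernstein's inequality bounds the deviation of their mean by $\sqrt{2\varsigma^2\iota/l}+B\iota/(3l)$, except with probability $2e^{-\iota}$ \citep{blm}. Let $\mathcal E_1$ and $\mathcal E_2$ be the events on which, respectively,
\begin{align}
|\tP_k(y)-P(y)|&\le\sqrt{2P(y)\alpha_k}+\alpha_k/3,\label{eq:e1}\\
|(\tP_{j,l}-P)V_{j,h+1}|&\le\sqrt{2\Var_P[V_{j,h+1}]\,\iota/l}+H\iota/(3l)\label{eq:e2}
\end{align}
hold for all rows and all $y$, $j,k\le K$, $h<H$ and $l\le T$. Eq.~\eqref{eq:e1} is trivial if $N_k=0$, since $\iota>3$. A union bound over rows, successors and sample sizes gives $\Prb(\mathcal E_1^c)\le2S^2ATe^{-\iota}\le\delta/4$. Likewise $\Prb(\mathcal E_2^c)\le2SAT^2e^{-\iota}\le\delta/4$. Set $\mathcal E:=\mathcal E_1\cap\mathcal E_2$.

\begin{lemma}[Bounds on a row]
\label{lem:row}
Fix a row and an episode, and drop the index $k$. Let $f:\mathcal S\to[0,H]$ and $\sigma^2:=\Var_{\tP}[f]+YH^2\alpha$.
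\begin{itemize}
\item[(i)] $|(p-p')f|\le\sigma\|p-p'\|$ for all laws $p,p'$ on $\mathcal Y$.
\item[(ii)] If the row is known, then $\sigma^2\le2\uP(f-t)^2+H$ for every $t\in[0,H]$.
\item[(iii)] On $\mathcal E_1$, $\uP\le P$, $\|P-\tP\|^2\le9Y\alpha$ and $\Var_P[f]\le3\sigma^2$.
\item[(iv)] On $\mathcal E_1$, $Pf\le(1+1/H)\uP f+H\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $(p-p')f=(p-p')(f-\tP f)$ and $q(f-\tP f)^2\le\sigma^2$. Cauchy--Schwarz gives the claim.

(ii) By definition, $q\le\uP+3\sqrt{q\alpha}+\alpha\le\uP+q/2+11\alpha/2$. Hence
\begin{equation}
q\le2\uP+11\alpha,\qquad\tP\le2\uP+10\alpha.
\label{eq:q}
\end{equation}
It follows that $\sigma^2\le\tP(f-t)^2+YH^2\alpha\le2\uP(f-t)^2+11YH^2\alpha$. A known row has $20HY\alpha<1$.

(iii) Eq.~\eqref{eq:e1} and $\sqrt{2P\alpha}\le P/2+\alpha$ give $P\le2\tP+8\alpha/3\le3q$. Substituting this into Eq.~\eqref{eq:e1} and using $\alpha\le q$ gives $|\tP-P|\le3\sqrt{q\alpha}$, which yields the first two claims. Moreover, $\Var_P[f]\le P(f-\tP f)^2\le3\sigma^2$.

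(iv) By the bound on $|\tP-P|$, Eq.~\eqref{eq:q} and $H\ge2$,
\[
P\le\uP+6\sqrt{q\alpha}\le\uP+q/(2H)+18H\alpha\le(1+1/H)\uP+20H\alpha.
\]
Summing against $f$ over $\mathcal Y$ proves the claim for a known row. For any other row, $Pf\le H=H\eta$.
\end{proof}

\emph{Counts.} A row has $\mathcal O(\iota)$ epochs. An epoch with $n_k=n$ in which the row is known contains at most $n+H\le2n$ visits. At most $40HY\iota+H$ visits occur while the row is not known. Hence every row satisfies
\begin{equation}
\sum_k\nu_k\chi_k/n_k=\mathcal O(\iota),\qquad\sum_k\nu_k\eta_k=\mathcal O(HY\iota^2).
\label{eq:counts}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:fourth}}

\begin{proof}
We work on $\mathcal E$. Eq.~\eqref{eq:e2} and Lemma~\ref{lem:row}(iii) give $P\in\mathcal C_k$. Since $\hP_k$ is a projection onto a closed convex set in a Euclidean norm,
\begin{equation}
\|p-\tP_k\|_k^2\ge\|\hP_k-\tP_k\|_k^2+\|p-\hP_k\|_k^2\qquad\text{for all }p\in\mathcal C_k.
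\label{eq:pyth}
\end{equation}
At $p=P$, both terms on the right are at most $9Y\alpha_k$. Lemma~\ref{lem:row}(i) now gives part~(i).

\emph{An error forces a correction.} Fix an epoch in which the row is known. Within it, $n$, $\alpha$, $\tP$, $\uP$ and the norm are constant, and the sets $\mathcal C_k$ decrease. Let $0<\epsilon\le3\sqrt{Y\alpha}$ and $l:=\lceil64\iota/\epsilon^2\rceil$. Since $\iota/\epsilon^2\ge n/(9Y)\ge H$, we have $l+H\le66\iota/\epsilon^2$.

Call an episode $j$ of the epoch \emph{bad} if $e_j\ge\epsilon$, and let $h$ attain the maximum in $e_j$. Since $\sigma_{j,h}\ge H\sqrt{Y\alpha}\ge H\epsilon/3$, the right-hand side of the test $(j,h,l)$ in Eq.~\eqref{eq:test} is at most
\[
\big(\sqrt{6/64}+1/64\big)\,\epsilon\,\sigma_{j,h}\le\epsilon\,\sigma_{j,h}/3.
\]
Let $k$ be an episode of the epoch with $N_k\ge N_j+l$. Both $\hP_k$ and $P$ pass this test, so $|(\hP_k-P)V_{j,h+1}|\le2\epsilon\sigma_{j,h}/3$. As $j$ is bad, $|(\hP_k-\hP_j)V_{j,h+1}|\ge\epsilon\sigma_{j,h}/3$, and Lemma~\ref{lem:row}(i) gives $\|\hP_k-\hP_j\|\ge\epsilon/3$. Eq.~\eqref{eq:pyth} for episode $j$, with $p=\hP_k\in\mathcal C_j$, yields
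\begin{equation}
\|\hP_k-\tP\|^2\ge\|\hP_j-\tP\|^2+\epsilon^2/9.
\label{eq:progress}
\end{equation}

\emph{Counting the bad visits.} Let $j_1$ be the first bad episode, and let $j_{i+1}$ be the first bad episode with $N_{j_{i+1}}\ge N_{j_i}+l$. The left-hand side of Eq.~\eqref{eq:progress} never exceeds $9Y\alpha$. The sequence therefore has at most $1+81Y\alpha/\epsilon^2\le90Y\alpha/\epsilon^2$ terms. The bad episodes from $j_i$ up to the next term, or up to the end of the epoch, all start with fewer than $N_{j_i}+l$ samples. They thus contain at most $l+H$ visits. Hence
\[
\sum_{k\text{ in the epoch}}\nu_k\mathbf 1\{e_k\ge\epsilon\}\le6000\,Y\iota\alpha/\epsilon^4.
\]

\emph{Summing.} The visits of the epoch with $e_k\in[\epsilon,2\epsilon)$ contribute $\mathcal O(Y\iota)$ to $\sum_k\nu_ke_k^4/\alpha$, and $\mathcal O(\iota)$ such intervals cover $[\sqrt\alpha,3\sqrt{Y\alpha}]$. The visits with $e_k<\sqrt\alpha$ contribute at most $2n\alpha=2\iota$. Summing over the $\mathcal O(\iota)$ epochs gives part~(ii).
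\end{proof}

\subsection{Planning in the Killed MDP}

In this subsection, we fix an episode and drop its index. The two lemmas hold for Eq.~\eqref{eq:backup} with any laws $\hP\ge\uP$ and any widths $b_h\ge0$. For $h<H$, define
\[
\zeta_h:=\chi\,\big((P-\hP)V_{h+1}-b_h\big)_+,\qquad\omega_h:=\chi\,\big(|(P-\hP)V_{h+1}|+b_h\big).
\]

\begin{lemma}[Regret without optimism]
\label{lem:plan}
On $\mathcal E_1$, there is a Markov policy $\pi^\circ$ such that every Markov policy $\pi$ satisfies
\[
V^*_1(s_1)-V^\pi_1(s_1)\le\big[3\langle d^{\pi^\circ},\zeta\rangle-G(\pi^\circ)\big]+\big[3G(\pi)+3\langle d^\pi,\omega\rangle+6H\langle d^\pi,\eta\rangle\big].
\]
\end{lemma}
\begin{proof}
\emph{The first bracket bounds $V^*_1-V_1$.} Let $U_h:=(V^*_h-V_h)_+$, which takes values in $[0,H]$ and vanishes at $h=H$. We claim that, for $h<H$,
\begin{equation}
U_h(s)\le\max_a\big[\zeta_h-\Delta_h+(1+1/H)\uP U_{h+1}\big](s,a).
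\label{eq:rec}
\end{equation}
The right-hand side is nonnegative, because a greedy action has $\Delta_h=0$. Suppose that $U_h(s)>0$, and let $x=(s,a)$ with $a$ optimal at step $h$. Then $Q_h(x)\le V_h(s)<H$. Hence the minimum in Eq.~\eqref{eq:backup} is attained by its second argument, and $x$ is known. At this row,
\[
U_h(s)=P(V^*_{h+1}-V_{h+1})+(P-\hP)V_{h+1}-b_h-H\eta-\Delta_h\le PU_{h+1}-H\eta+\zeta_h-\Delta_h,
\]
and Lemma~\ref{lem:row}(iv) gives Eq.~\eqref{eq:rec}. Let $\pi^\circ$ attain the maximum in Eq.~\eqref{eq:rec} for $h<H$ and be greedy at step $H$. Unrolling weights step $h$ by $(1+1/H)^{h-1}\in[1,3]$. Since $\zeta_h,\Delta_h\ge0$, this gives the first bracket.

\emph{The second bracket bounds $V_1-V^\pi_1$.} Let $U'_h:=(V_h-V^\pi_h)_+\in[0,H]$. For $h<H$, the action values $Q^\pi_h$ of $\pi$ satisfy $Q_h-Q^\pi_h\le\omega_h+H\eta+PU'_{h+1}$. This follows from Eq.~\eqref{eq:backup} on known rows and from $Q_h\le H=H\eta$ on the others. By Lemma~\ref{lem:row}(iv),
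\[
U'_h(s)\le\sum_a\pi_h(a\mid s)\big[\Delta_h+\omega_h+2H\eta+(1+1/H)\uP U'_{h+1}\big](s,a).
\]
Finally, $U'_H(s)=\sum_a\pi_H(a\mid s)\Delta_H(s,a)$. Unrolling gives the second bracket.
\end{proof}

\begin{lemma}[Total variance]
\label{lem:var}
For a Markov policy $\pi$, let $W^\pi(x):=\chi(x)\sum_{h<H}d^\pi_h(x)\sigma_h(x)^2$. Then $\sum_xW^\pi(x)\le3H^2$, and $W^\pi(x)\le3H^2w_k(x)$ for every $x$.
\end{lemma}
\begin{proof}
Run $\pi$ in the killed MDP. Let $Z_h:=H-V_h(s_h)$, with $Z_h:=H$ after the trajectory has stopped. Since $\hP\ge\uP$, Eq.~\eqref{eq:backup} gives $V_h(s)\ge Q_h(s,a)\ge(\uP V_{h+1})(s,a)$. Write $\E_h$ and $\Var_h$ for moments given the trajectory up to $x_h$. Then $\E_hZ_{h+1}\ge Z_h\ge0$, and thus
\[
\Var_h[Z_{h+1}]\le\E_hZ_{h+1}^2-Z_h^2.
\]
From any step on, these variances therefore sum to at most $H^2$ in conditional expectation. Lemma~\ref{lem:row}(ii) with $t=\uP V_{h+1}$ gives $\chi(x_h)\sigma_h(x_h)^2\le2\Var_h[Z_{h+1}]+H$. From any step on, the terms $\chi(x_h)\sigma_h(x_h)^2$ thus sum to at most $3H^2$ in conditional expectation. Applying this at step~$1$ gives the first claim. Applying it at the first play of $x$, which occurs before step $H$ with probability at most $w_k(x)$, gives the second.
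\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{From visits to occupancies.} Let $X_k\in[0,B]$ be determined by the end of episode $k$, and let $\E_k$ condition on everything before its trajectory. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\E_jX_j/2-X_j)/B\big)$ is a supermartingale. Except with probability $e^{-\iota}$, we therefore have
\begin{equation}
\sum_k\E_kX_k\le2\sum_kX_k+2B\iota.
\label{eq:mart}
\end{equation}
On $\mathcal E_1$, $\uP_k\le P$, so no path is more likely in the killed MDP than in the true one. Hence $d^k$ is at most the true occupancy of $\pi^k$, $w_k\le w(\cdot\mid s^k_1)$, and $C_k\le C$. Define
\[
\Sigma^\eta_k:=\langle d^k,\eta_k\rangle,\qquad\Sigma^\alpha_k:=\langle d^k,\chi_k\alpha_k\rangle\le\frac{\Sigma^\eta_k}{20HY},\qquad\Sigma^e_k:=\langle d^k,\chi_ke_k^4/\alpha_k\rangle.
\]
Apply Eq.~\eqref{eq:mart} to $\sum_x\nu_k\eta_k\le H$ and to $\sum_x\nu_k\chi_k\min\{e_k^4,81Y^2\alpha_k^2\}/\alpha_k\le5Y$. On $\mathcal E$, the truncation has no effect, by Lemma~\ref{lem:fourth}(i). At most $J$ rows are visited. With probability at least $1-\delta$, the event $\mathcal E$ holds, and Eq.~\eqref{eq:counts} and Lemma~\ref{lem:fourth}(ii) give
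\begin{equation}
\sum_k\Sigma^\eta_k=\mathcal O(HJY\iota^2),\qquad\sum_k\Sigma^\alpha_k=\mathcal O(J\iota^2),\qquad\sum_k\Sigma^e_k=\mathcal O(JY\iota^3).
\label{eq:sums}
\end{equation}
We work on this event and set $z:=3(Y\min\{Y,C\})^{1/4}\ge z_k$.

\emph{The barrier.} The occupancy measures of randomised Markov policies form a polytope, and the objective of Eq.~\eqref{eq:barrier} is finite at the uniform policy. A minimiser thus exists and has $D^k(x)>0$ whenever $w_k(x)>0$. No policy plays any other row before step $H$ in the killed MDP, and we omit those rows from the sums. First-order optimality gives, for every $\pi$,
\begin{equation}
G_k(\pi^k)+\lambda_k\sum_xw_k(x)\frac{D^\pi(x)}{D^k(x)}\le G_k(\pi)+\lambda_kC_k.
\label{eq:foc}
\end{equation}
A greedy policy has $G_k=0$. Hence $G_k(\pi^k)\le\lambda_kC_k$.

\emph{The first bracket of Lemma~\ref{lem:plan}.} Let $\xi:=\chi_k(e_k-z_k\sqrt{\alpha_k})_+$, so that $\zeta_h\le\sigma_{k,h}\xi$. Cauchy--Schwarz over $h$, Lemma~\ref{lem:var} and the AM--GM inequality give
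\[
3\langle d^{\pi^\circ},\zeta\rangle\le\sum_x\xi\sqrt{27H^2w_kD^{\pi^\circ}}\le\lambda_k\sum_xw_k\frac{D^{\pi^\circ}}{D^k}+\frac{27H^2}{4\lambda_k}\sum_xD^k\xi^2.
\]
By Eq.~\eqref{eq:foc}, the first term on the right is at most $G_k(\pi^\circ)+\lambda_kC_k$. If $C_k\ge Y$, then $z_k=3\sqrt Y$ and $\xi=0$ by Lemma~\ref{lem:fourth}(i). Otherwise $z_k^4=81YC_k$. The inequality
\begin{equation}
(t-t')_+\le t^2/(4t')\qquad(t'>0)
\label{eq:amgm}
\end{equation}
then gives $\sum_xD^k\xi^2\le\Sigma^e_k/(16z_k^2)$, and the definition of $\lambda_k$ gives $H^2/(\lambda_kz_k^2)=Hz_k\sqrt{K/(J\iota^3)}/(81Y)$. In both cases,
\[
3\langle d^{\pi^\circ},\zeta\rangle-G_k(\pi^\circ)\le\lambda_kC_k+\frac{Hz}Y\sqrt{\frac K{J\iota^3}}\;\Sigma^e_k.
\]

\emph{The second bracket.} We have $\omega_h\le\chi_k\sigma_{k,h}(e_k+z\sqrt{\alpha_k})$ and $\langle d^k,\chi_ke_k^2\rangle\le(\Sigma^\alpha_k\Sigma^e_k)^{1/2}$. Cauchy--Schwarz and Lemma~\ref{lem:var} give
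\[
\langle d^k,\omega\rangle\le\sqrt3\,H\Big((\Sigma^\alpha_k\Sigma^e_k)^{1/4}+z(\Sigma^\alpha_k)^{1/2}\Big).
\]

\emph{Collecting.} We have $\sum_k\lambda_kC_k\le Hz\sqrt{JK\iota^3}$. By Eq.~\eqref{eq:sums}, the terms with $\Sigma^e_k$ in the first bracket sum to the same order. H\"older's inequality and Eq.~\eqref{eq:sums} give
\[
\sum_k\langle d^k,\omega\rangle=\mathcal O\Big(H\sqrt{JK}\,\big(Y^{1/4}\iota^{5/4}+z\iota\big)\Big)=\mathcal O\big(Hz\sqrt{JK\iota^3}\big).
\]
The remaining term is $6H\sum_k\Sigma^\eta_k=\mathcal O(H^2JY\iota^2)$. Summing Lemma~\ref{lem:plan} with $\pi=\pi^k$ proves the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:game}}

\begin{proof}
We may fix the player's random seed. Set
\[
\rho:=\tfrac14\min\{1,N/m\}^{1/4},\qquad F:=\lceil3\rho^2m\rceil,\qquad L:=\lfloor n/F\rfloor.
\]
Since $\min\{m,N\}\ge\ln N$ and $m\ge c_1\ln N$,
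\begin{equation}
\rho^2m=\tfrac1{16}\sqrt{m\min\{m,N\}}\ge640\ln N\ge128\ln(16N).
\label{eq:rho}
\end{equation}
In particular, $F\le4\rho^2m\le n$ and $FL\ge n/2$. Moreover, $\varepsilon\le1/32$.

\emph{The adversary.} There are $F$ phases of $L$ rounds, after which $u=0$. Let $\mathcal F_f$ contain the goals, moves and outcomes before phase $f$, together with the hidden arms $a_1,\dots,a_{f-1}$. Let $\mu:=\E[\theta\mid\mathcal F_f]$. The adversary draws the hidden arm $a_f$ uniformly, independently of $\theta$ and $\mathcal F_f$. Given $\theta$, $\mathcal F_f$ and $a_f$, it then draws independent signs $u_1,\dots,u_m$ with means
\[
\rho\,(\theta_{a_fj}-\mu_{a_fj}),\qquad j\le m,
\]
and reveals the goal $u$ throughout the phase.

\emph{The posterior is a product.} An outcome $(j,v)$ of arm $a$ multiplies the likelihood of $\theta$ by $1+\varepsilon v\theta_{aj}$, up to a constant. Given $a_f$, the sign $u_j$ multiplies it by $1+\rho u_j(\theta_{a_fj}-\mu_{a_fj})$. The player's moves contribute no factor. Each factor involves one coordinate of $\theta$. The coordinates therefore stay independent given the history and the hidden arms, and $\mu$ is the same function of these data for every player. The mean of $u_j$ averages to zero under the posterior. Given $\mathcal F_f$ and $a_f$, the goal $u$ is thus uniform on $\{-1,1\}^m$ and independent of $(\theta_a)_{a\ne a_f}$.

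\emph{The posterior mean stays small.} Reveal in each phase first $a_f$, then $u$, and then the outcomes. The posterior mean is a martingale along this order. The goal moves each of the $m$ coordinates of arm $a_f$ by $\rho u_j(1-\mu_{a_fj}^2)$. An outcome moves one coordinate from its current value $t$ to $(t+\varepsilon v)/(1+\varepsilon vt)$. The second moment of this increment is
\begin{equation}
\frac{\varepsilon^2(1-t^2)^2}{1-\varepsilon^2t^2}\le\varepsilon^2.
\label{eq:energy}
\end{equation}
Martingale increments are orthogonal, and $F\rho^2m\le4\rho^4m^2\le Nm/64$. At the start of every phase, therefore,
\[
\E\|\mu\|_2^2\le\|\mu^0\|_2^2+F\rho^2m+n\varepsilon^2\le Nm\big(\tfrac1{128}+\tfrac1{64}+\tfrac1{1024}\big)\le Nm/32.
\]
Since $a_f$ is uniform and independent of $\mu$, Markov's inequality gives $\Prb(\|\mu_{a_f}\|_2^2>m/4)\le1/8$.

\emph{The hidden arm is the best.} If $\|\mu_{a_f}\|_2^2\le m/4$, then
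\[
\E\big[\langle u,\theta_{a_f}\rangle\mid\theta,\mathcal F_f,a_f\big]=\rho\big(m-\langle\mu_{a_f},\theta_{a_f}\rangle\big)\ge\rho m/2.
\]
Hoeffding's inequality then gives $\langle u,\theta_{a_f}\rangle\ge\rho m/4$, except with probability $e^{-\rho^2m/32}$. For $a\ne a_f$, the goal is uniform and independent of $\theta_a$, so $\langle u,\theta_a\rangle\le\rho m/8$, except with probability $e^{-\rho^2m/128}$. By Eq.~\eqref{eq:rho}, these $N$ probabilities sum to at most $1/16$. By Eq.~\eqref{eq:worth}, with probability at least $3/4$, arm $a_f$ is better than every other arm by at least $\varepsilon\rho/16$.

\emph{The player does not find it.} Condition on $\mathcal F_f$. Let $\Prb_a$ be the law of the goal, moves and outcomes of the phase when $a_f=a$. Let $\Prb_0$ be their law when $u$ is instead uniform and independent of $\theta$. The goal is uniform under all these laws.

Given the goal and the outcomes so far, the posterior of $\theta$ is a product under both $\Prb_a$ and $\Prb_0$. The two posteriors agree outside arm $a$. The log-odds of $\theta_{aj}$ differ by
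\[
\left|\ln\frac{1+\rho u_j(1-\mu_{aj})}{1-\rho u_j(1+\mu_{aj})}\right|\le\frac{2\rho}{1-2\rho}\le4\rho.
\]
A sign with log-odds $t$ has mean $\tanh(t/2)$, so the posterior means differ by at most $2\rho$. At a pull of $a$, the index $j$ is uniform under both laws. Given $j$, the two means of $v$ lie in $[-\varepsilon,\varepsilon]$ and differ by at most $2\rho\varepsilon$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, this pull contributes at most $4\rho^2\varepsilon^2/(1-\varepsilon^2)\le5\rho^2\varepsilon^2$. All other moves contribute zero. The phase has at most $L$ pulls in total, and the chain rule gives
\[
\sum_aD_{\rm KL}(\Prb_0\|\Prb_a)\le5\rho^2\varepsilon^2L\le\frac{5\rho^2Nm}{1024F}\le\frac N{32}.
\]
By Pinsker's and Jensen's inequalities, the total variation between $\Prb_0$ and $\Prb_a$, averaged over $a$, is at most $1/8$. In any given round of the phase, the player thus pulls $a_f$ with probability at most $1/N+1/8\le5/8$.

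\emph{Summing.} In each of the $FL$ rounds, the player loses at least $\varepsilon\rho/16$ with probability at least $3/4-5/8=1/8$. This also covers a pass, which loses $\varepsilon$. The expected total loss is at least $n\varepsilon\rho/256$, which equals the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
A \emph{tree of depth $r$} is a complete $A$-ary tree with $r$ levels of states, in which each action above the last level leads deterministically to a child. It has at most $2A^{r-1}$ states. The $N:=A^r$ rows of its last level serve as the arms of a game.

Take $M:=\lfloor S/(4A^{r-1})\rfloor$ trees, whose roots are the start states, and $2m$ absorbing outcome states shared by all trees, with $m:=\lfloor S/4\rfloor$. Pad the MDP to $S$ states with unreachable ones. Each tree has its own independent uniform signs, with $\varepsilon$ as in Lemma~\ref{lem:game} for $n:=\lfloor K/M\rfloor$. The rows of a tree contribute at most $2A^r$ to the reach, and the outcome states contribute at most $(1+\varepsilon)A$. Hence $C\le4A^r$.

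We have $SA/8\le MN\le SA/4$. Thus $K\ge S^2A$ gives $n\ge Nm$ and $n\ge K/(2M)$. For $c_0$ large enough, $S\ge c_0\ln A$ and $A\ge2$ give $\lfloor S/8\rfloor\ge c_1\ln(SA)$, and hence $m\ge c_1\ln N$.

The adversary spends $n$ consecutive episodes at each root and runs the adversary of Lemma~\ref{lem:game} for that tree. The goal pays the game's payoff at the outcome states and zero elsewhere. Any remaining episodes have the zero goal. An episode spends $H-r$ steps in an outcome state, so its expected regret is $H-r$ times the expected loss in the game. The earlier blocks are independent of the signs of the current tree and act as the player's random seed. Averaged over the signs, the expected regret is therefore at least
\[
2^{-15}(H-r)\,M\,(m\min\{m,N\})^{1/4}\sqrt{Nn},
\]
which has the stated order. Some choice of signs attains this average.
\end{proof}

\section{Proofs for Section~\ref{sec:fixed}}

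\subsection{Proof of Theorem~\ref{thm:fixed}(a)}

\begin{proof}
\emph{One function cannot be misjudged on many rows.} Let $\tP^{(n)}_x$ be the empirical law of the first $n$ entries of row $x$, and $P_x$ its true law. Set
\[
\Lambda_x(f):=\max_{n\le T}\Big(\sqrt n\,\big|(\tP^{(n)}_x-P_x)f\big|/H-\sqrt\iota\Big)_+^2.
\]
For a fixed $f\in\{0,H\}^{\mathcal S}$, Hoeffding's inequality gives $\Prb(\Lambda_x(f)>t)\le2Te^{-2\iota-2t}$ for $t\ge0$. Integrating gives $\E e^{\Lambda_x(f)}\le1+2Te^{-2\iota}$. The rows are independent, so $\E\exp\big(\sum_x\Lambda_x(f)\big)\le e$. We apply Markov's inequality and a union bound over the $2^S$ choices of $f$. Since $\sum_x\Lambda_x$ is convex, the bound extends from the vertices to the whole cube. Except with probability $e^{1-\iota}$,
\begin{equation}
\sum_x\Lambda_x(f)\le S+\iota\qquad\text{for all }f\in[0,H]^{\mathcal S}.
\label{eq:uniform}
\end{equation}

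\emph{One episode.} Let $\tau_h:=\chi_k\big(|(P-\tP_k)V_{k,h+1}|-b_{k,h}\big)_+$. On rows with $w_k>0$, Eq.~\eqref{eq:amgm} with $t'=\kappa w_k/n_k$ gives
\[
\tau_h(x)\le\frac{H^2\Lambda_x(V_{k,h+1})}{4\kappa\,w_k(x)}.
\]
Every policy has $d^\pi_h\le w_k$ for $h<H$. By Eq.~\eqref{eq:uniform}, $\langle d^\pi,\tau\rangle\le H^3(S+\iota)/(4\kappa)$ for every $\pi$. Moreover, $\zeta_h\le\tau_h$ and $\omega_h\le\tau_h+2\chi_kb_{k,h}$, and the greedy policy has $G_k(\pi^k)=0$. On $\mathcal E_1$, Lemma~\ref{lem:plan} bounds the regret of episode $k$ by
\[
\frac{3H^3(S+\iota)}{2\kappa}+6H\sqrt{H\Sigma^\alpha_k}+6\kappa\langle d^k,\chi_kw_k/n_k\rangle+6H\Sigma^\eta_k.
\]

\emph{Summing.} The first two bounds of Eq.~\eqref{eq:sums} use only $\mathcal E_1$ and Eqs.~\eqref{eq:counts} and~\eqref{eq:mart}. They hold here with $Y=S$ and $J=SA$. Since the start state is fixed, $w_k\le w(\cdot\mid s_1)$ for all $k$ on $\mathcal E_1$. Eq.~\eqref{eq:counts} and Eq.~\eqref{eq:mart}, applied to $\sum_x\nu_k\chi_kw_k/n_k\le1$, then give $\sum_k\langle d^k,\chi_kw_k/n_k\rangle=\mathcal O(C\iota)$. Hence
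\[
\Reg_K=\mathcal O\big(H^3SK\iota/\kappa+H^{3/2}\iota\sqrt{SAK}+\kappa\bar C\iota+H^2S^2A\iota^2\big).
\]
The choice of $\kappa$ and $A\le\bar C$ give the claim. The failure probabilities sum to at most $\delta/4+5e^{-\iota}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}(b)}

\begin{proof}
\emph{Parameters.} Let $r$ be the largest integer with $r\le H-2$ and $A^{r-1}\le S/8$. Set
\begin{gather*}
N:=A^r,\qquad m:=\min\{c_1N,\lfloor S/8\rfloor\},\qquad M:=\lfloor S/(8m)\rfloor,\\
B:=\min\{A,\lfloor S/(8MA^{r-1})\rfloor\},\qquad n:=\lfloor K/(BM)\rfloor,\qquad H':=H-r-1.
\end{gather*}
Since $A^{r-1}\le m$, we have $B\ge1$. Checking the two cases in the definition of $B$ gives $SA/(16c_1)\le BMN\le SA/8$. Moreover, $m\ge c_1\ln N$,
\[
\min\{m,N\}\ge\min\{A^{H-2},\lfloor S/8\rfloor\},\qquad H'\ge\max\{1,H-\log_2S\}.
\]
The condition $K\ge H^2S^2A$ gives $n\ge H^2Nm$ and $K\le2BMn$. The scale $\varepsilon$ of Lemma~\ref{lem:game} thus satisfies $H'\varepsilon\le1/2$.

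\emph{The instance.} There is a tree of depth $r$ for each pair $(g,i)$ with $g\le B$ and $i\le M$, with independent uniform signs. For each $i$, the trees $(\cdot,i)$ share a separate set of $2m$ absorbing outcome states. In each episode, an index $i$ is drawn uniformly and independently, after the goal is revealed. Action $g\le B$ at the start state leads to the root of tree $(g,i)$. All other actions lead to an absorbing state without reward. This uses at most $2+S/2$ states, and we pad the rest.

\emph{The adversary.} The episodes form $B$ blocks of length $\lfloor K/B\rfloor$, and any remaining ones have the zero goal. In block $g$, the goal pays $1$ for action $g$ at the start state. For each $i$, the adversary runs a copy of the adversary of Lemma~\ref{lem:game} on tree $(g,i)$, with $\mu^0$ the posterior mean of its signs at the start of the block. The current goal of this copy sets the rewards on the $i$-th set of outcome states, with $u=0$ once its rounds are over. All other rewards are zero. The copy advances by one round whenever the index $i$ is drawn. If the agent's first action is not $g$, the round counts as a pass.

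Compare the agent with the policy that plays $g$ and then the best arm. If the agent plays $g$, it falls short by $H'$ times its loss in the game. By Eq.~\eqref{eq:worth}, every arm of every tree is worth within $\varepsilon/2$ of $1/2$. If the agent plays another action, it therefore falls short by at least $1-H'\varepsilon\ge H'\varepsilon$. Hence $\E\Reg_K$ is at least $H'$ times the sum of the expected losses in all the games.

\emph{Most games start with little information.} Given the history and the past hidden arms, all signs are independent, as in the proof of Lemma~\ref{lem:game}. Before its own block, the posterior of a tree changes only through its own outcomes. Each episode yields at most one outcome. By Eq.~\eqref{eq:energy}, the sum of $\E\|\mu^0\|_2^2$ over all games is at most $K\varepsilon^2\le BM\cdot Nm/512$. Call a game \emph{fresh} if $\|\mu^0\|_2^2\le Nm/128$. By Markov's inequality, the expected number of fresh games is at least $3BM/4$.

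\emph{Summing.} The indices drawn in block $g$ are independent of the signs and of the history before the block. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kaas}. Each game of the block therefore receives at least $n$ rounds with probability at least $1/2$.

Condition on the history and hidden arms before the block and on the indices of the block, and consider a fresh game that receives at least $n$ rounds. The signs, sampling randomness and adversary's randomness of the other games are independent of those of this game. Together with the agent's randomness, they form the seed of a player of this game, to which Lemma~\ref{lem:game} applies. Averaged over the signs,
\[
\E\Reg_K\ge\tfrac38\cdot2^{-15}\,H'BM\sqrt{\min\{m,N\}}\,\sqrt{Nn}=\Omega\Big(H'\sqrt{SAK\min\{S,A^{H-2}\}}\Big).
\]
Some choice of signs attains this average.
\end{proof}

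\end{document}
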